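\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}

\title{An Elementary Proof of the Moment Characterization\\
of Dynamic Panel Logit Models with Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof of the theorem of Dobronyi, Gu, Kim and Russell
that expresses the identified set of a dynamic panel logit model through a
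truncated moment problem. The proof indexes finite mixtures by a real number and,
at each value of the covariates, takes the first mixture that fits the data. It
needs no Radon--Nikodym derivatives, no topology on a space of measures, and no
selection theorem. We then derive the semidefinite form of the result from one
matrix diagonalization. Both arguments apply whether or not the individual effect
may equal $-\infty$. An example shows that these two cases can have different
identified sets, and that the existing semidefinite conditions describe the
larger one. One more scalar variable yields the smaller one.
\end{abstract}

\section{Introduction}

In a panel logit model with fixed effects, a parameter value is compatible with
the data when some conditional distribution of the latent individual effect
reproduces the observed choice probabilities. Much of the literature avoids this
unknown distribution, by conditioning on a sufficient statistic (e.g.\ Chamberlain
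(1985)) or by finding moment conditions that eliminate it (e.g.\ Bonhomme (2012),
Honor\'e and Weidner (2020)). Dobronyi, Gu, Kim and Russell (2026) (DGKR
hereafter) instead reduce it to finitely many moments. Their main result,
Theorem 3.1, says that $\theta$ lies in the identified set exactly when, for almost
every covariate value $\bm w$, the choice probabilities equal a known matrix
$\bm G(\bm w,\theta)$ times the moment vector of a measure on the half-line.

In this paper we give an elementary proof of that theorem. The work lies in
sufficiency, where measures that exist separately for each $\bm w$ must be
assembled into one conditional distribution. The only earlier proof we know is that
of DGKR. It inverts a change of measure using the Radon--Nikodym theorem and two
lemmas on equivalent measures. It then equips the probability measures on $\R$ with
the weak$^*$ topology, shows that the solution correspondence has a Borel graph,
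applies the Jankov--von Neumann selection theorem, and replaces the resulting
universally measurable selector by a Borel one.

We replace these steps with two observations. First, a polynomial has finitely many
roots, and as a result finite mixtures suffice. The change of measure is then
division by a positive number. Second, the finite mixtures can be indexed
continuously by a closed set of real numbers. The smallest index that fits the data
is a first hitting time, and so is measurable in $\bm w$. Beyond basic measure
theory, the proof quotes only the separating hyperplane theorem and
Carath\'eodory's theorem. It uses weaker assumptions than DGKR, and it gives a
conditional distribution with a bounded number of atoms. To cover the semidefinite
form of the theorem as well, we prove the Hankel matrix criterion that DGKR obtain
from Curto and Fialkow (1991).

One point in the statement needs care. The moments are those of $A=\exp(\alpha)$,
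where the individual effect $\alpha$ is real. The proof of Theorem 3.1 in DGKR
accordingly uses measures on $(0,\infty)$, but their Hankel criterion is the one
for $[0,\infty)$. We prove the theorem for each half-line, and show by example that
the two cannot be interchanged. The possibility of infinite effects is already
recognized in the static model: Davezies, D'Haultf{\oe}uille and Laage (2021) note
that their bounds may require mass at $\pm\infty$.

The tools we use are classical, and our contribution is to combine them into a
shorter argument. The reweighting that produces the moments is due to DGKR. The
reduction to finitely many atoms is a case of a theorem of Richter (1957), and we
shorten the usual separation proof (e.g.\ Bayer and Teichmann (2006)). Finite
mixtures are used for panel models with discrete covariates by Honor\'e and Tamer
(2006) and Chernozhukov, Fern\'andez-Val, Hahn and Newey (2013). Bei, Chesher and
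Rosen (2026) use Carath\'eodory's theorem to characterize a broad class of binary
panel models. Their identified set allows infinite effects and is defined one
covariate value at a time, so the assembly problem does not arise. Our hitting time
argument proves the special case of the implicit function lemma of Filippov (1962)
that is needed here. Taking the least preimage under a map from the Cantor set is
an old way to construct Borel sections (see Parthasarathy (1967), Chapter I; see
Benyamini (1998) for other uses of such maps). Decompositions of positive Hankel
forms go back at least to Fischer (1911), and the diagonalization we use is a form
of the eigenvalue method for Gauss quadrature (Golub and Welsch (1969)). Moment
sequences on $(0,\infty)$ and their extension by negative moments are studied by
Bucha{\l}a (2022).

Section \ref{sec_method} sets up the model and illustrates the argument with an
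example. Section \ref{sec_results} states the general results, and Section
\ref{sec_conclusion} concludes. Complete proofs are in Section \ref{sec_proofs}.

\section{Methodology}\label{sec_method}

\subsection{Main Assumptions}

The researcher observes a choice history $\bm Y\in\{\bm y_1,\ldots,\bm y_J\}$ and
conditioning variables $\bm W\in\W\subseteq\R^{d_w}$, which may be discrete or
continuous. Let $\bm p(\bm w)$ be a Borel version of the vector
$(P(\bm Y=\bm y_j\mid \bm W=\bm w))_{j=1}^J$ whose entries sum to one for every
$\bm w$. We write the individual effect as $A=\exp(\alpha)$, and set
$\bm v(A):=(1,A,\ldots,A^S)^\top$.

\begin{assumption}\label{ass_main}
For every $\bm w\in\W$, $A>0$ and $\theta\in\Theta$, the model assigns to the $J$
histories the probability vector:
\begin{equation}\label{eq_f}
\bm f(\bm w,A;\theta)=\kappa(\bm w,A,\theta)\,\bm G(\bm w,\theta)\,\bm v(A).
\end{equation}
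Here $\bm G(\bm w,\theta)$ is a nonnegative $J\times(S+1)$ matrix that is Borel in
$\bm w$, $0<\kappa<1$, and $1/\kappa$ is a polynomial of degree $S$ in $A$.
\end{assumption}

Assumption \ref{ass_main} is implied by Assumption 2.1 of DGKR, and so covers all
of their binary, ordered and mixed logit examples.\footnote{DGKR also require that
$\bm G$ is continuously differentiable and that the model is correctly specified.
We use neither condition.} Adding up the entries of \eqref{eq_f} gives:
\begin{equation}\label{eq_kappa}
1/\kappa(\bm w,A,\theta)=\bm 1^\top\bm G(\bm w,\theta)\,\bm v(A).
\end{equation}
This polynomial has nonnegative coefficients. Its coefficient on $A^S$ is positive,
and its constant term is at least one because $\kappa<1$. Thus \eqref{eq_f} and
\eqref{eq_kappa} also define $\kappa>0$ and $\bm f$ at $A=0$. Both functions are
jointly Borel in $(\bm w,A)$ and continuous in $A\in[0,\infty)$. Since
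$A^s\le 1+A^S$ for $0\le s\le S$, the vector $\kappa\,\bm v$ is bounded in $A$.

Throughout, $\A$ denotes either $(0,\infty)$ or $[0,\infty)$. A \textit{conditional
distribution on $\A$} is a family of Borel probability measures
$Q(\,\cdot\mid\bm w)$ on $\A$ such that $Q(E\mid\bm w)$ is Borel in $\bm w$ for
every Borel set $E$.

\begin{definition}[Identified Set and Moment Space]
The set $\Theta_I(P;\A)$ consists of those $\theta\in\Theta$ for which some
conditional distribution $Q$ on $\A$ satisfies:
\begin{equation}\label{eq_rationalize}
\bm p(\bm w)=\int\bm f(\bm w,A;\theta)\,dQ(A\mid\bm w),\qquad P_{\bm W}\text{-a.s.}
\end{equation}
The set $\M_S(\A)\subset\R^{S+1}$ consists of the vectors $\int\bm v\,d\mu$, where
$\mu$ is a nonnegative Borel measure on $\A$ with finite moments of orders
$0,\ldots,S$.
\end{definition}

The identified set of DGKR, in which $\alpha\in\R$, is
$\Theta_I(P):=\Theta_I(P;(0,\infty))$. The choice $\A=[0,\infty)$ also admits
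individuals with $\alpha=-\infty$.

\subsection{An Example: The AR(1) Model with $T=2$}\label{sec_example}

Let $Y_t=1\{\alpha+\beta Y_{t-1}\ge\epsilon_t\}$ for $t=1,2$, with i.i.d.\ logistic
shocks independent of $\alpha$, and with $Y_0=0$. Set $B:=\exp(\beta)$ and order
the histories as $(0,0),(1,0),(0,1),(1,1)$. Assumption \ref{ass_main} holds with
$S=3$ and:
\[
\kappa(A,\beta)=\frac{1}{(1+A)^2(1+AB)},\qquad
\bm G(\beta)=\begin{bmatrix}1&B&0&0\\0&1&1&0\\0&1&B&0\\0&0&B&B\end{bmatrix}.
\]
Suppose that $\bm p=(5,1,2,3)^\top/11$. At $B=4$, the equation $\bm p=\bm G\bm r$ is
solved by:
\[
\bm r=\tfrac{1}{132}(28,8,4,5)^\top=\tfrac{16}{77}\,\bm v(\tfrac14)+\tfrac1{231}\,\bm v(2).
\]
Dividing the two coefficients by the corresponding values of $\kappa$ gives
$50/77$ and $27/77$. These numbers are the probabilities of a two-point
distribution for $A$ that generates $\bm p$. The general proof does the same thing
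at every $\bm w$. The example also shows why the endpoint of $\A$ matters.

\begin{proposition}\label{prop_example}
Let the data come from this model with $\beta_0=\log4$, $P(A=1/4)=50/77$ and
$P(A=2)=27/77$. Then $\bm p=\bm G(\log3)\,\bm r$ for some
$\bm r\in\M_3([0,\infty))$, but $\log3\notin\Theta_I(P)$.
\end{proposition}

At $\beta=\log 3$, the data can be fitted only by giving $\alpha=-\infty$ positive
probability. Thus, even in a correctly specified model, the theorem is false if
real-valued effects are paired with the moment space of the closed half-line.

\section{General Results}\label{sec_results}

\subsection{Identification}

We can now state the theorem for every model satisfying Assumption \ref{ass_main}.

\begin{theorem}\label{thm_main}
Under Assumption \ref{ass_main}, and for either choice of $\A$, the following
statements about $\theta\in\Theta$ are equivalent:
\begin{enumerate}[label=(\roman*)]
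\item $\theta\in\Theta_I(P;\A)$.
\item For $P_{\bm W}$-almost every $\bm w$, there is an $\bm r(\bm w)\in\M_S(\A)$
with $\bm p(\bm w)=\bm G(\bm w,\theta)\,\bm r(\bm w)$.
\item Equation \eqref{eq_rationalize} holds for a conditional distribution on $\A$
with at most $S+1$ atoms, whose weights and locations are Borel functions of $\bm w$.
\end{enumerate}
\end{theorem}

With $\A=(0,\infty)$, the equivalence of $(i)$ and $(ii)$ is Theorem 3.1 of DGKR.
Statement $(ii)$ does not ask that $\bm r(\,\cdot\,)$ be measurable, but the proof
shows that it can be taken to be Borel. The theorem therefore holds with or without
that requirement.

\subsection{Semidefinite Restrictions}

Call a vector $\bm s=(s_0,\ldots,s_N)$ with $N\geq1$ \textit{admissible} if both of
the following Hankel matrices are positive semidefinite:
\[
\bm H(\bm s):=(s_{i+j})_{0\le i,j\le\lfloor N/2\rfloor},\qquad
\bm B(\bm s):=(s_{i+j+1})_{0\le i,j\le\lfloor (N-1)/2\rfloor}.
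\]

\begin{theorem}\label{thm_hankel}
Let $\bm r=(r_0,\ldots,r_S)\in\R^{S+1}$.
\begin{enumerate}[label=(\roman*)]
\item $\bm r\in\M_S([0,\infty))$ if and only if $(r_0,\ldots,r_S,\varsigma)$ is
admissible for some $\varsigma\ge0$.
\item $\bm r\in\M_S((0,\infty))$ if and only if $(\sigma,r_0,\ldots,r_S,\varsigma)$
is admissible for some $\sigma,\varsigma\ge0$.
\end{enumerate}
\end{theorem}

Part $(i)$ is Theorem 3.2 of DGKR, with the odd and even cases written together. In
part $(ii)$, the new variable $\sigma$ plays the role of a moment of order $-1$,
which excludes an atom at zero. Together, the two theorems describe each identified
set by conditional moment equalities and semidefinite constraints.

\begin{corollary}\label{cor_main}
Under Assumption \ref{ass_main}, $\theta\in\Theta_I(P)$ if and only if there are
Borel functions $\sigma$, $\bm r$ and $\varsigma$ on $\W$ such that,
$P_{\bm W}$-a.s.:
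\[
\bm p(\bm w)=\bm G(\bm w,\theta)\,\bm r(\bm w)\quad\text{and}\quad
(\sigma(\bm w),\bm r(\bm w),\varsigma(\bm w))\text{ is admissible.}
\]
The same statement with $\sigma$ deleted characterizes $\Theta_I(P;[0,\infty))$.
\end{corollary}

The conditions without $\sigma$ are those in Corollary 3.1 of DGKR. They never
exclude a point of $\Theta_I(P)$, and they are sharp when $\alpha=-\infty$ is
allowed. By Proposition \ref{prop_example}, they can admit points outside
$\Theta_I(P)$.

\section{Conclusion}\label{sec_conclusion}

The moment characterization of the identified set follows from two elementary
facts: finite mixtures suffice, and the first mixture that fits depends measurably
on the covariates. Its semidefinite form requires only the spectral theorem for
symmetric matrices in addition. The second fact uses no property of the logit
likelihood other than measurability in the covariates and continuity in the
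individual effect, so it is available in other fixed effects models.

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Bayer, C. and J. Teichmann (2006): ``The proof of Tchakaloff's theorem,''
\textit{Proceedings of the American Mathematical Society}, 134, 3035--3040.
\item Bei, X., A. Chesher, and A. M. Rosen (2026): ``Specification tests for binary
response panel models,'' arXiv:2612.12378.
\item Benyamini, Y. (1998): ``Applications of the universal surjectivity of the
Cantor set,'' \textit{American Mathematical Monthly}, 105, 832--839.
\item Bonhomme, S. (2012): ``Functional differencing,'' \textit{Econometrica}, 80,
1337--1385.
\item Bucha{\l}a, M. (2022): ``Subnormal and completely hyperexpansive completion
problem for weighted shifts on directed trees,'' arXiv:2207.01593.
\item Chamberlain, G. (1985): ``Heterogeneity, omitted variable bias, and duration
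dependence,'' in \textit{Longitudinal Analysis of Labor Market Data}, Cambridge
University Press.
\item Chernozhukov, V., I. Fern\'andez-Val, J. Hahn, and W. Newey (2013): ``Average
and quantile effects in nonseparable panel models,'' \textit{Econometrica}, 81,
535--580.
\item Curto, R. E. and L. A. Fialkow (1991): ``Recursiveness, positivity, and
truncated moment problems,'' \textit{Houston Journal of Mathematics}, 17, 603--635.
\item Davezies, L., X. D'Haultf{\oe}uille, and L. Laage (2021): ``Identification and
estimation of average marginal effects in fixed effects logit models,''
arXiv:2105.00879.
\item Dobronyi, C., J. Gu, K. Kim, and T. M. Russell (2026): ``Identification of
dynamic panel logit models with fixed effects,'' arXiv:2104.04590, version of April
2026 (first version April 2021).
\item Filippov, A. F. (1962): ``On certain questions in the theory of optimal
control,'' \textit{SIAM Journal on Control}, 1, 76--84.
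\item Fischer, E. (1911): ``\"Uber das Carath\'eodory'sche Problem, Potenzreihen mit
positivem reellen Teil betreffend,'' \textit{Rendiconti del Circolo Matematico di
Palermo}, 32, 240--256.
\item Golub, G. H. and J. H. Welsch (1969): ``Calculation of Gauss quadrature
rules,'' \textit{Mathematics of Computation}, 23, 221--230.
\item Honor\'e, B. E. and E. Tamer (2006): ``Bounds on parameters in panel dynamic
discrete choice models,'' \textit{Econometrica}, 74, 611--629.
\item Honor\'e, B. E. and M. Weidner (2020): ``Moment conditions for dynamic panel
logit models with fixed effects,'' arXiv:2005.05942.
\item Parthasarathy, K. R. (1967): \textit{Probability Measures on Metric Spaces},
Academic Press.
\item Richter, H. (1957): ``Parameterfreie Absch\"atzung und Realisierung von
Erwartungswerten,'' \textit{Bl\"atter der DGVM}, 3, 147--161.
\item Rockafellar, R. T. (1970): \textit{Convex Analysis}, Princeton University Press.
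\end{list}
\endgroup

\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}\Large Supplementary Material\end{center}

\section{Proofs}\label{sec_proofs}

We quote two facts from Rockafellar (1970), Sections 11 and 17. If $C\subseteq\R^d$
is nonempty and convex and $\bm r\notin C$, then some $\bm\eta\neq\bm0$ satisfies
$\bm\eta^\top\bm r\le\bm\eta^\top\bm x$ for all $\bm x\in C$ (separation). A
nonnegative combination of vectors in $\R^d$ is a nonnegative combination of at
most $d$ of them (Carath\'eodory). Set $n:=S+1$, and let $\delta_a$ be the point
mass at $a$. Theorem \ref{thm_main} rests on the next two lemmas.

\begin{lemma}\label{lem_atoms}
Every $\bm r\in\M_S(\A)$ equals $\sum_{k=1}^n b_k\bm v(a_k)$ for some $b_k\ge0$ and
$a_k\in\A$.
\end{lemma}

\begin{proof}
Write $\bm r=\int\bm v\,d\mu$, and let $C$ be the cone of finite nonnegative
combinations of the vectors $\bm v(A)$, $A\in\A$. If $\bm r\notin C$, separation
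gives $\bm\eta\ne\bm0$ with $\bm\eta^\top\bm r\le0\le\bm\eta^\top\bm v(A)$ for all
$A\in\A$. The nonzero polynomial $\bm\eta^\top\bm v$ is then nonnegative with a
nonpositive integral, so $\mu$ is concentrated on its finitely many roots. This
puts $\bm r$ in $C$, a contradiction. Hence $\bm r\in C$, and Carath\'eodory's
theorem leaves $n$ terms.
\end{proof}

\begin{lemma}\label{lem_index}
There is a closed set $\T\subset[0,\infty)$ and a continuous map
$t\mapsto(c_k(t),a_k(t))_{k=1}^n$ from $\T$ onto $([0,\infty)\times\A)^n$.
\end{lemma}

\begin{proof}
Given a point $\sum_j2\varepsilon_j3^{-j}$ of the Cantor set, deal its digits
$\varepsilon_j\in\{0,1\}$ cyclically into $2n$ sequences, and read each sequence as
a binary expansion. This maps the Cantor set continuously onto $[0,1]^{2n}$, and
after rescaling onto any compact box. The target is a union of compact boxes
$Z_0,Z_1,\ldots$. Let $\T$ consist of one translate of the Cantor set in each
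interval $[2\ell,2\ell+1]$, $\ell=0,1,\ldots$, and map that translate onto $Z_\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
Fix $\theta$ and omit it from the notation. Clearly $(iii)$ implies $(i)$.

Suppose $(i)$ holds, and set
$\bm r(\bm w):=\int\kappa(\bm w,A)\,\bm v(A)\,dQ(A\mid\bm w)$. The integrand is
jointly Borel and is bounded in $A$, so $\bm r(\bm w)$ is finite and Borel in
$\bm w$. It is the moment vector of the measure $\kappa\,dQ$, and
$\bm G(\bm w)\bm r(\bm w)=\bm p(\bm w)$ a.s.\ by \eqref{eq_f} and
\eqref{eq_rationalize}. This gives $(ii)$.

Suppose $(ii)$ holds. For almost every $\bm w$, Lemma \ref{lem_atoms} and
\eqref{eq_f} give $b_k\geq0$ and $a_k\in\A$ with:
\begin{equation}\label{eq_mixture}
\bm p(\bm w)=\sum_{k=1}^n b_k\,\bm G(\bm w)\,\bm v(a_k)
=\sum_{k=1}^n\frac{b_k}{\kappa(\bm w,a_k)}\,\bm f(\bm w,a_k).
\end{equation}
Using the map from Lemma \ref{lem_index}, define:
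\[
e(\bm w,t):=\Big\|\bm p(\bm w)-\sum_{k=1}^nc_k(t)\,\bm f(\bm w,a_k(t))\Big\|,\qquad
\tau(\bm w):=\inf\{t\in\T:e(\bm w,t)=0\}.
\]
The map is onto, so \eqref{eq_mixture} shows that $\tau<\infty$ a.s. Since $e$ is
continuous in $t$ and $\T$ is closed, the infimum is attained when it is finite.
For $u\ge0$, let $D_u$ be a countable dense subset of the compact set
$\T\cap[0,u]$. Continuity and compactness give:
\[
\{\bm w:\tau(\bm w)\le u\}=\Big\{\bm w:\inf_{t\in D_u}e(\bm w,t)=0\Big\}.
\]
Each $e(\,\cdot\,,t)$ is Borel, and therefore so is $\tau$. Now set:
\[
Q(\,\cdot\mid\bm w):=\sum_{k=1}^nc_k(\tau(\bm w))\,\delta_{a_k(\tau(\bm w))}
\]
when $\tau(\bm w)<\infty$, and $Q(\,\cdot\mid\bm w):=\delta_1$ otherwise. The
weights and locations are Borel in $\bm w$, and $e(\bm w,\tau(\bm w))=0$ is exactly
\eqref{eq_rationalize}. Finally, the entries of $\bm p$ and of $\bm f$ sum to one,
so adding the $J$ equations in \eqref{eq_rationalize} shows that the weights sum to
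one. This gives $(iii)$.
\end{proof}

The proof of the main theorem is now complete. The next lemma is needed only for
the semidefinite results.

\begin{lemma}\label{lem_hankel}
If $(s_0,\ldots,s_N)$ is admissible, then some finitely supported nonnegative
measure $\mu$ on $[0,\infty)$ satisfies $\int A^j\,d\mu=s_j$ for $0\le j\le N-1$.
\end{lemma}

\begin{proof}
Let $m:=\lfloor(N-1)/2\rfloor$, $\bm H:=(s_{i+j})_{i,j=0}^m$ and
$\bm B:=(s_{i+j+1})_{i,j=0}^m$. Write $\bm H+\bm B=\bm U\bm U^\top$ with $\bm U$ of
full column rank. Since $\bm 0\preceq\bm H\preceq\bm U\bm U^\top$, we have
$\bm H=\bm U\bm\Lambda\bm U^\top$ for some $\bm 0\preceq\bm\Lambda\preceq\bm I$.
After multiplying $\bm U$ by an orthogonal matrix, $\bm\Lambda$ is diagonal. Thus:
\[
\bm H=\sum_k\lambda_k\bm u_k\bm u_k^\top,\qquad
\bm B=\sum_k(1-\lambda_k)\bm u_k\bm u_k^\top,
\]
with $\lambda_k\in[0,1]$ and linearly independent vectors
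$\bm u_k=(u_{k0},\ldots,u_{km})^\top$. For $0\le i<m$, row $i+1$ of $\bm H$ equals
row $i$ of $\bm B$. Comparing the coefficients on $\bm u_k^\top$ gives
$\lambda_ku_{k,i+1}=(1-\lambda_k)u_{ki}$. Hence, whenever $\lambda_k>0$, we have
$u_{ki}=u_{k0}a_k^i$ with $a_k:=(1-\lambda_k)/\lambda_k\ge0$. The measure:
\[
\mu:=\sum_{k:\,\lambda_k>0}\lambda_ku_{k0}^2\,\delta_{a_k}
\]
therefore satisfies $\int A^{i+j}d\mu=H_{ij}=s_{i+j}$ for $0\le i,j\le m$. This
proves the lemma when $N=2m+1$.

When $N=2m+2$, we must also match $s_{2m+1}$. If $\bm H\bm x=\bm0$, the quadratic
form of the positive semidefinite matrix $\bm H(\bm s)$ vanishes at $(\bm x,0)$. So
$\bm H(\bm s)$ maps this vector to zero, and the last $m+1$ of these equations read
$\bm B\bm x=\bm0$. Thus $\bm H$ and $\bm H+\bm B$ have the same rank, and every
$\lambda_k$ is positive. It follows that
$\int A^{2m+1}d\mu=\sum_k(1-\lambda_k)u_{km}^2=B_{mm}=s_{2m+1}$.
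\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_hankel}]
The moments of orders $0,\ldots,N$ of a finitely supported nonnegative measure on
$[0,\infty)$ form an admissible vector, because the two quadratic forms are the
integrals of $q(A)^2$ and $Aq(A)^2$ for polynomials $q$. By Lemma \ref{lem_atoms},
any $\bm r\in\M_S(\A)$ is represented by a finitely supported measure $\mu$ on
$\A$. Taking the moments of $\mu$ in $(i)$, and of $A^{-1}d\mu$ in $(ii)$, proves
necessity.

Sufficiency in $(i)$ is Lemma \ref{lem_hankel}. In $(ii)$, that lemma gives a
measure $\mu$ on $[0,\infty)$ with moments $\sigma,r_0,\ldots,r_S$. The measure
$A\,d\mu$ then has moments $r_0,\ldots,r_S$ and no atom at zero.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_main}]
The first and last entries of an admissible vector are diagonal entries of the
Hankel matrices, and so are nonnegative. Sufficiency then follows from Theorems
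\ref{thm_hankel} and \ref{thm_main}. For necessity, take $Q$ as in Theorem
\ref{thm_main}$(iii)$ and set
$r_s(\bm w):=\int A^s\kappa(\bm w,A,\theta)\,dQ(A\mid\bm w)$ for $0\le s\le S+1$,
and also for $s=-1$ when $\A=(0,\infty)$. These are finite sums of Borel functions,
and $\bm p=\bm G\bm r$ a.s. With $\varsigma:=r_{S+1}$ and $\sigma:=r_{-1}$,
admissibility follows as in the previous proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_example}]
At $B=4$ we have $\bm f(1/4)=(32,5,8,5)^\top/50$ and
$\bm f(2)=(3,2,6,16)^\top/27$, so that $\bm p=(5,1,2,3)^\top/11$. The matrix
$\bm G(\log3)$ has determinant $6$, and the unique solution of
$\bm p=\bm G(\log3)\bm r$ is:
\[
\bm r=\tfrac1{22}(7,1,1,1)^\top=\tfrac6{22}\,\bm v(0)+\tfrac1{22}\,\bm v(1)\in\M_3([0,\infty)).
\]
If a measure $\mu$ on $(0,\infty)$ had these moments, then
$\int A(A-1)^2d\mu=r_3-2r_2+r_1=0$. It would be concentrated at $A=1$, forcing
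$r_0=r_1$, which is false. By Theorem \ref{thm_main}, $\log3\notin\Theta_I(P)$.
\end{proof}

\end{document}
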